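# Sharp Limits of Convex Bounds for Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition bounds for marginal MAP can be tightened by enlarging their clusters, at a cost exponential in the cluster size. We ask whether another convex program could make better use of the same budget, and give a sharp answer for naive Bayes models. Consider one sum variable with $d$ states joined to $m$ max variables with $D$ states, where $m$ is fixed and $D\ge d$ is polynomial in $d$. We prove that every bound defined by at most $D^s$ convex constraints of bounded dimension, $1\le s<m$, overestimates the log marginal MAP value by at least $(1-s/m-o(1))\log d$. This holds unconditionally, on almost every model from a simple random family. We also prove that the junction graph bound of Ping, Liu and Ihler, with $k$ max variables per cluster, has size $O(dD^k)$ and error at most $(1-k/m)\log d$ on every model. Over all trees, junction graphs are optimal up to a factor that approaches 4.

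## 1 Introduction

Many queries on a graphical model ask for the best configuration of some variables after the others have been summed out. This task, *marginal MAP*, is NP-hard even on trees, where pure maximization and pure summation are both easy [6]. Upper bounds on its value certify candidate solutions and prune search.

A standard source of such bounds is decomposition. Ping, Liu and Ihler [22] split the model into clusters, bound each by a power sum, and minimize the total over cost-shifting variables and weights. The result is a convex program, and larger clusters give a larger and tighter one. This leaves two questions. How much accuracy does a given cluster size guarantee? Could a different convex program of the same size guarantee more?

We answer both questions on stars, and up to a constant factor on trees. The results have four features. (1) *Generality*: the lower bound covers all linear, second-order cone and exponential cone programs built from cones of bounded dimension, and indeed all convex constraints of bounded dimension. (2) *Sharpness*: on a star, the size needed for error $(1-k/m)\log d$ lies between $D^{k-o(1)}$ and $O(dD^k)$, for every integer $2\le k<m$. (3) *Typical instances*: one random family defeats every bound with high probability. (4) *Attainability*: an explicit junction graph with uniform weights meets the limit.

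Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the tradeoff, Section 5 develops the method behind the lower bound, and Section 6 concludes. Complete proofs are in the supplement.

## 2 Background

Let $\theta(x)=\sum_\alpha\theta_\alpha(x_\alpha)$ be a sum of real factors. Divide the variables into sum variables $A$ and max variables $B$. The marginal MAP value and its variational form [18] are
$$
\Phi(\theta)=\max_{x_B}\log\sum_{x_A}e^{\theta(x)}=\max_q\big\{\mathbb E_q\theta(x)+H_q(x_A\mid x_B)\big\},\tag{1}
$$
where $q$ ranges over joint distributions. Logarithms are natural.

**Junction graph bounds.** The power sum with weight $w$ is $\mathsf S^w_xf=[\sum_xf(x)^{1/w}]^w$, read as a maximum when $w=0$. A vector of weights means that power sums are applied along an elimination order, with $A$ before $B$. A junction graph has clusters $\mathsf c$, among which the factors are distributed. It also has separators $\mathsf e$, each the intersection of the two clusters it joins. The bound of [22, Supplement D] is
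$$
\Phi(\theta)\le L(\delta,\mathbf w)=\sum_{\mathsf e}\log\mathsf S^{\mathbf w^{\mathsf e}}_{x_{\mathsf e}}\exp\Big[\sum_{\mathsf c\sim\mathsf e}\delta^{\mathsf c}_{\mathsf e}\Big]+\sum_{\mathsf c}\log\mathsf S^{\mathbf w^{\mathsf c}}_{x_{\mathsf c}}\exp\Big[\theta_{\mathsf c}-\sum_{\mathsf e\sim\mathsf c}\delta^{\mathsf c}_{\mathsf e}\Big].\tag{2}
$$
The shifts $\delta^{\mathsf c}_{\mathsf e}(x_{\mathsf e})$ are arbitrary. The weights are nonnegative, and total 1 for each sum variable and 0 for each max variable.

**General convex bounds.** Fix the graph, the state spaces and the sets $A,B$. A *convex bound* of *size* $S\ge1$ and *local dimension* $r$ is a function
$$
U(\theta)=\inf\big\{u:\ \exists\lambda\ \ \Gamma_0(\theta,u,\lambda)=0,\ \ \Gamma_t(\theta,u,\lambda)\in C_t\ \ (t=1,\dots,S)\big\}\tag{3}
$$
with $U(\theta)\ge\Phi(\theta)$ for all $\theta$. The maps $\Gamma_t$ are affine and the sets $C_t\subseteq\mathbb R^r$ are convex. There is no limit on the number of auxiliary variables $\lambda$, the number of equations, or the coefficients. We also allow the minimum of several such programs, whose sizes then add. The *error* at $\theta$ is $U(\theta)-\Phi(\theta)$.

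Linear programs have $r=1$. The bound (2), minimized over $\delta$ or over both $\delta$ and $\mathbf w$, has $r=3$ and size proportional to its total number of table entries (Section A). Taking minima covers choosing the junction graph or the order after seeing $\theta$.

## 3 Related Work

The bound (2) builds on mini-buckets [7], conditional entropy decompositions [9] and weighted mini-buckets [17]. Its analysis in [22] establishes validity, convexity and a dual form, but no error guarantee.

On the complexity side, Park and Darwiche [20] proved inapproximability on polytrees. De Campos [6] proved NP-hardness for naive Bayes models and inapproximability on trees with many states. He also gave an approximation scheme for bounded treewidth and boundedly many states. These results separate polynomial from superpolynomial cost. They do not determine the accuracy available at a given polynomial size.

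Lower bounds for all formulations of a problem start from the factorization theorems of [23, 11]. For constraint satisfaction, lifting theorems transfer lower bounds from hierarchies to general programs [4, 15, 16], and exponential bounds are now known even for semidefinite programs [14, 21]. Products of fixed-size semidefinite cones are treated in [8]. For our question a constant-factor loss in the exponent would erase the result, since size $O(dD^m)$ already gives the exact value. We therefore argue directly.

The closest work in method is that of Brown-Cohen and Raghavendra [3], who derive linear programming lower bounds for random constraint satisfaction from a planted distribution. Like them, we use the idea of [10, 15] of splitting a set into pieces with a few fixed coordinates and a spread remainder. The score that selects our pieces resembles the log-density potential that Chlamtáč and Manurangsi [5] use for Sherali–Adams gaps. We add a volume term, which handles arbitrary convex constraints with no loss in the exponent.

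Our concentration estimates adapt the replacement method and the level inequalities for global functions of Keevash, Lifshitz, Long and Minzer [12], followed by an induction in the style of Kim and Vu [13]. The upper bound uses the small-increment argument of correlation rounding [2].

## 4 The Size–Error Tradeoff

Consider a star with a sum variable $h\in[d]$ at the center and max variables $x_1,\dots,x_m\in[D]$ at the leaves:
$$
\Phi(\theta)=\max_x\log\sum_h\exp\sum_{i=1}^m\theta_i(h,x_i).
$$
Put $p=d^{-1/m}$. A *$p$-random subset* contains each element independently with probability $p$. Let $G=(G_{i,y})_{i\in[m],y\in[D]}$ be independent $p$-random subsets of $[d]$, and define
$$
\theta^G_i(h,y)=\begin{cases}0,&h\in G_{i,y},\\ \log p,&h\notin G_{i,y}.\end{cases}
$$

**Theorem 4.1.** *Fix integers $m\ge2$, $r\ge1$ and reals $a\ge1$, $1\le s<m$, $\varepsilon>0$. Let $d\to\infty$ with $d\le D\le d^a$. For every convex bound $U$ of local dimension $r$ and size at most $D^s$, with probability $1-o(1)$,*
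$$
\Phi(\theta^G)\le2\log\log d\qquad\text{and}\qquad U(\theta^G)\ge\Big(1-\frac sm-\varepsilon\Big)\log d .
$$
*The $o(1)$ term is uniform in $U$ and $D$.*

The proof is developed in Section 5 and completed in Section B. For comparison, the joint MAP value plus $\log d$ is a bound with error at most $\log d$. Size $D^s$ thus removes at most a fraction $s/m+o(1)$ of this trivial error.

### 4.1 Attaining the Limit With Junction Graphs

Arrange the leaves on a cycle and fix an integer $1\le k<m$. Take the $m$ clusters $\{h,x_i,\dots,x_{i+k-1}\}$, with indices modulo $m$, and join consecutive ones. Give $h$ weight $1/m$ in each cluster and weight 0 in each separator. Let $L_k(\theta)$ be the infimum of (2) over $\delta$. This is a convex bound of size $O(mdD^k)$.

**Theorem 4.2.** *For all $m$, $d$, $D$ and $\theta$,*
$$
\Phi(\theta)\le L_k(\theta)\le\Phi(\theta)+\Big(1-\frac km\Big)\log d .
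$$

Section C contains the proof. For $2\le k<m$, the two theorems place the least size with worst-case error $(1-k/m)\log d$ between $D^{k-o(1)}$ and $O(dD^k)$. The remaining factor $d$ is the cost of tabulating the center. When $D=d^a$, it changes the exponent of $D$ by $1/a$, which can be arbitrarily small.

### 4.2 Extension to Trees

**Theorem 4.3.** *Let $k\ge1$ be an integer, and let every variable have $d$ states.*

*(1) For every tree on $n$ variables and every choice of $A,B$, some junction graph bound with clusters of at most $k+3$ variables has error at most $|B|\log d/k$ for all pairwise $\theta$. Its size is $O(nd^{k+3})$.*

*(2) Take a path of sum variables and attach $2k$ max leaves to each. For fixed $k,r$ and $d\to\infty$, every convex bound of local dimension $r$ and size at most $d^{k+o(1)}$ has worst-case error at least $(\frac14-o(1))|B|\log d/k$.*

See Section D for the proof. For $n=d^{o(1)}$, the guarantee per max variable in (1) is therefore within a factor $4(1+3/k)+o(1)$ of the best that any convex bound of that size can give on all trees.

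## 5 Testing a Bound by Partial Planting

Fix the parameters of Theorem 4.1. Choose a non-integer $\kappa$ with $s<\kappa<\min\{m,\,s+\varepsilon m/2\}$, and set
$$
k=\lfloor\kappa\rfloor\ge1,\quad \pi=p^\kappa,\quad \gamma=\frac{\kappa-s}5,\quad c=\frac{\min\{\gamma,\kappa-k\}}m,\quad \zeta=D^{-m}.
$$
Implied constants depend only on the fixed parameters, and $d$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. All such estimates below are uniform, so we may intersect $d^{O(1)}$ of these events.

### 5.1 Slack Decomposition

Let $\Omega$ be the set of pairs $\omega=(x,T)$ with $x\in[D]^m$ and $T\subseteq[d]$. By Jensen's inequality,
$$
\ell_\omega(\theta):=\log|T|+\frac1{|T|}\sum_{h\in T}\sum_i\theta_i(h,x_i)\le\Phi(\theta).
$$
For empty $T$, put $\ell_{(x,\emptyset)}=\ell_{(x,[d])}$. Let $u_0=(1-s/m-\varepsilon)\log d$ and $\mathcal G=\{G:U(\theta^G)<u_0\}$.

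**Proposition 5.1.** *There are numbers $u_G<u_0$ and nonnegative matrices $M_1,\dots,M_S$ on $\mathcal G\times\Omega$, each of rank at most $r+1$, such that $u_G-\ell_\omega(\theta^G)=\sum_tM_t(G,\omega)$.*

We test this identity against several distributions on $\Omega$. For $I\subseteq[m]$ with $|I|\le k$, let $\mu_I^G$ draw $x$ uniformly and then draw $T$ as a $(\pi/p^{|I|})$-random subset of $\bigcap_{i\in I}G_{i,x_i}$. The empty intersection is $[d]$. Averaged over $G$, every $\mu^G_I$ gives the same distribution $\nu$, in which $x$ is uniform and $T$ is an independent $\pi$-random subset of $[d]$.

For typical $G$, the mean of $u_G-\ell_\omega(\theta^G)$ under $\mu_I^G$ is about $u_G+\frac{\kappa-|I|}m\log d$. This expression is affine in $|I|$ and becomes negative when extrapolated to $I=[m]$. A sum of nonnegative functions of $I$, each depending on at most $k$ leaves, cannot behave in this way. We show that a small convex bound would produce such a sum.

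### 5.2 Spread Partitions

A *pattern* is a triple $\alpha=(J,y,R)$ with $J\subseteq[m]$, $y\in[D]^J$ and $R\subseteq[d]$. It defines $\Omega_\alpha=\{(x,T):x_J=y,\ T\supseteq R\}$, so that $\nu(\Omega_\alpha)=D^{-|J|}\pi^{|R|}$.

A probability density $b$ relative to $\nu$ is *$c$-spread around $\alpha$* if $|J|\le k$, $b$ vanishes outside $\Omega_\alpha$, and
$$
\mathbb E_\nu[b\,\mathbf 1_{\Omega_{\alpha'}}]\le d^{-c}\,p^{\,|J'||R|+\min\{k,\,|J|+|J'|\}\,|R'|}\tag{4}
$$
for every pattern $\alpha'=(J',y',R')$ with $J'\cap J=\emptyset$, $R'\cap R=\emptyset$ and $|J'|+|R'|\ge1$.

**Proposition 5.2.** *Let $\mathcal F$ be a finite nonempty family of functions $\Omega\to[\zeta,1]$ spanning a space of dimension at most $r+2$. Then $\Omega$ splits into a remainder $E$ with $\nu(E)<D^{-\kappa+4\gamma}$ and pieces $W$ such that:*

*(1) $\nu(W)\ge D^{-2m}$, and $\mathbf 1_W/\nu(W)$ is $c$-spread around some pattern;*

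*(2) $\max_Wg\le C_0\,\mathbb E_\nu[g\mid W]$ for every $g\in\mathcal F$, where $C_0$ is a constant.*

**Proposition 5.3.** *Let $b\le d^{O(1)}$ be a fixed density that is $(c/2)$-spread around $\alpha=(J,y,R)$, and let $|I|\le k$. Then w.o.p.*
$$
\mathbb E_{\mu_I^G}\,b=(1+o(1))\,\Lambda^G_\alpha(I),\qquad\text{where}\quad\Lambda^G_\alpha(I)=\prod_{i\in I\cap J}p^{-|R|}\,\mathbf 1[R\subseteq G_{i,y_i}].
$$

The three propositions are proved in Sections B, E and G. The function $\Lambda_\alpha^G$ is nonnegative and depends on at most $k$ leaves, as required. Part (2) of Proposition 5.2 lets a single partition serve all rows of $M_t$. The precise value of the exponent $s$ matters because it makes the $S$ remainders negligible in total.

## 6 Conclusion

On naive Bayes models with many states, junction graph bounds achieve the best possible exchange between size and worst-case error, up to the cost of tabulating the hidden variable. No other convex program of bounded local dimension does better. Three questions remain: the exact constant on general trees, whether Theorem 4.1 is attained between integer exponents, and how much semidefinite constraints of growing dimension can gain. Our lower bound does not cover such constraints, and it concerns the size of programs rather than the running time of arbitrary algorithms.

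# Supplement

## A Dual Form and Size of Junction Graph Bounds

We use the identity [17; 22, Supplement F]
$$
\log\mathsf S^{w_n}_{x_n}\cdots\mathsf S^{w_1}_{x_1}e^{f(x)}=\max_b\Big\{\mathbb E_bf+\sum_iw_iH_b(x_i\mid x_{i+1},\dots,x_n)\Big\}.
$$
Following [22], apply it to every term of (2). The resulting objective is affine in $\delta$, and continuous and concave in the beliefs, which range over a compact convex set. By the minimax theorem we may minimize over $\delta$ first. This forces each cluster belief to marginalize to the beliefs of its separators. Hence
$$
\inf_\delta L(\delta,\mathbf w)=\max_{b\text{ consistent}}\Big\{\langle\theta,b\rangle+\sum_\beta\sum_{i\in\beta}w_i^\beta H_{b_\beta}(x_i\mid\text{later variables of }\beta)\Big\},\tag{5}
$$
where $\beta$ ranges over clusters and separators.

For the size, let $C_{\exp}\subset\mathbb R^3$ be the closure of the convex set $\{(v,w,z):w>0,\ we^{v/w}\le z\}$. For $w\ge0$, the inequality $u\ge\log\mathsf S_j^we^{v_j}$ holds exactly when there are $z_j$ with $(v_j-u,w,z_j)\in C_{\exp}$ and $\sum_jz_j\le w$. Power sums are monotone, so these descriptions can be nested. Each elimination at least halves a table, so a table with $N$ entries needs $O(N)$ constraints.

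## B Proof of Theorem 4.1

### B.1 Proof of Proposition 5.1

Suppose first that $U$ is a single program and $\mathcal G\ne\emptyset$. For each $G\in\mathcal G$, choose a feasible point $z_G=(\theta^G,u_G,\lambda_G)$ with $u_G<u_0$. Replace $C_t$ by the polytope $P_t=\operatorname{conv}\{\Gamma_t(z_G):G\in\mathcal G\}\subseteq C_t$. The feasible set becomes a nonempty polyhedron on which $u\ge\Phi(\theta)\ge\ell_\omega(\theta)$.

By the affine Farkas lemma, for each $\omega$ there are affine functions $l_{t,\omega}$, nonnegative on $P_t$, such that
$$
u-\ell_\omega(\theta)=\sum_tl_{t,\omega}\big(\Gamma_t(\theta,u,\lambda)\big)\quad\text{whenever }\Gamma_0(\theta,u,\lambda)=0 .
$$
The nonnegative constant in that lemma is absorbed into $l_{1,\omega}$. Set $M_t(G,\omega)=l_{t,\omega}(\Gamma_t(z_G))$. This matrix is nonnegative and has rank at most $r+1$.

If $U$ is a minimum of programs, assign each $G\in\mathcal G$ to one whose value is below $u_0$. Treat each program separately and fill its other rows with zeros. ∎

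### B.2 The True Value and the Planted Values

For fixed $x$, the sum $Z(x)=\sum_h\exp\sum_i\theta_i^G(h,x_i)$ has $d$ independent terms in $[0,1]$, each with mean at most $(2p)^m=2^m/d$. Thus $\mathbb Ee^{Z(x)}\le\exp((e-1)2^m)$. Markov's inequality and a union bound over the $D^m$ choices of $x$ give $\max_xZ(x)\le\log^2d$ w.o.p. This is the first claim of the theorem.

Now draw $G$, and then $\omega\sim\mu_I^G$. The size of $T$ is binomial with mean $d^{1-\kappa/m}\to\infty$. For $i\in I$, we have $\theta^G_i(h,x_i)=0$ on $T$. For $i\notin I$, the set $G_{i,x_i}$ is independent of $T$, so the fraction of $T$ that it contains tends to 0 in probability. It follows that, in probability,
$$
\frac{\ell_\omega(\theta^G)}{\log d}\to1-\frac\kappa m-\frac{m-|I|}m=\frac{|I|-\kappa}m .
$$
The left side lies in $[-1,1]$, so the convergence also holds in $L^1$. Therefore, with probability $1-o(1)$ over $G$,
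$$
\mathbb E_{\mu_I^G}\,\ell_\omega(\theta^G)=\Big(\frac{|I|-\kappa}m+o(1)\Big)\log d\qquad\text{for all }|I|\le k.\tag{6}
$$

### B.3 Reduction to Polynomially Many Functions

We need the *barycentric spanner* of [1]. If a finite family $\mathcal F$ spans a space of dimension $n$, choose $\varphi_1,\dots,\varphi_n\in\mathcal F$ with the largest absolute determinant in a fixed basis. By Cramer's rule, every $g\in\mathcal F$ has the form
$$
g=\langle v_g,\varphi\rangle,\qquad v_g\in[-1,1]^n .\tag{7}
$$

Assume $\mathcal G\neq\emptyset$, since otherwise we are done. The slack $u_G-\ell_\omega(\theta^G)$ is at most $2\log d$, and hence so is every entry of $M_t$. The functions $\zeta+M_t(G,\cdot)/(4\log d)$, for $G\in\mathcal G$, thus take values in $[\zeta,1]$. For each $t$, they span a space of dimension $n\le r+2$.

Cut the cube in (7) into cells of side at most $\zeta/n$, and keep one function from each occupied cell. This gives a family $\mathcal F_t$ of size $d^{O(1)}$ that approximates each function uniformly within $\zeta$. Since $S\zeta=o(1)$, every $G\in\mathcal G$ has $g_t^G\in\mathcal F_t$ with
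$$
\sum_tg^G_t(\omega)=\frac{u_G-\ell_\omega(\theta^G)}{4\log d}+o(1)\quad\text{uniformly in }\omega.\tag{8}
$$

### B.4 Extrapolation

Apply Proposition 5.2 to each $\mathcal F_t$. This gives a remainder $E_t$ and a collection $\mathcal W_t$ of pieces, with patterns $\alpha(W)$. These objects depend on $U$ but not on the random draw of $G$.

For $W\in\mathcal W_t$ and $g\in\mathcal F_t$, the density $g\mathbf 1_W/\mathbb E_\nu[g\mathbf 1_W]$ is at most $C_0\mathbf 1_W/\nu(W)$. It is therefore polynomially bounded and $(c/2)$-spread. There are $d^{O(1)}$ such densities. By Proposition 5.3, w.o.p. all of them satisfy
$$
\mathbb E_{\mu^G_I}[g\mathbf 1_W]=(1+o(1))\,\mathbb E_\nu[g\mathbf 1_W]\,\Lambda^G_{\alpha(W)}(I)\qquad\text{for all }|I|\le k.\tag{9}
$$
Also $\mathbb E_G\sum_t\mu_I^G(E_t)=\sum_t\nu(E_t)\le D^{s-\kappa+4\gamma}=D^{-\gamma}$. So with probability $1-o(1)$,
$$
\sum_t\mu_I^G(E_t)\le D^{-\gamma/2}\qquad\text{for all }|I|\le k.\tag{10}
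$$

It remains to show that no $G\in\mathcal G$ satisfies (6), (9) and (10). Suppose one does, and define
$$
F(I)=\sum_t\sum_{W\in\mathcal W_t}\mathbb E_\nu[g_t^G\mathbf 1_W]\,\Lambda^G_{\alpha(W)}(I).
$$
Average (8) under $\mu_I^G$. The left side becomes $(1+o(1))F(I)+o(1)$. The right side is bounded and is given by (6). Hence
$$
F(I)=\frac14\Big(\frac{u_G}{\log d}+\frac{\kappa-|I|}m\Big)+o(1)\qquad\text{for }|I|\le k.\tag{11}
$$
Consider the linear functional
$$
\mathcal E(F)=\sum_{|K|\le k}\ \sum_{I\subseteq K}(-1)^{|K\setminus I|}F(I),
$$
which has at most $3^m$ terms. If $F(I)=f(I\cap J)$ with $|J|\le k$, the inner sum vanishes unless $K\subseteq J$, and Möbius inversion gives $\mathcal E(F)=f(J)$. Our $F$ is a sum of such functions with $f\ge0$, so $\mathcal E(F)\ge0$.

The same rule shows that $\mathcal E$ fixes constants and, as $k\ge1$, sends $I\mapsto|I|$ to $m$. By (11),
$$
\mathcal E(F)=\frac14\Big(\frac{u_G}{\log d}+\frac\kappa m-1\Big)+o(1)\le\frac14\Big(\frac{\kappa-s}m-\varepsilon\Big)+o(1)\le-\frac\varepsilon8+o(1).
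$$
This is a contradiction for large $d$, so $\Pr[G\in\mathcal G]=o(1)$. ∎

## C Proof of Theorem 4.2

Let $b$ attain the maximum in (5). The clusters containing a given arc of at most $k$ leaves are consecutive, so they agree on the joint belief of $h$ and that arc. Write $\mathrm I$ for mutual information under these beliefs. Put $\iota_0=0$ and, for $1\le j\le k$,
$$
\iota_j=\frac1m\sum_i\mathrm I(h;x_i,\dots,x_{i+j-1}),\qquad\Delta_j=\iota_j-\iota_{j-1}=\frac1m\sum_i\mathrm I(h;x_i\mid x_{i-j+1},\dots,x_{i-1}).
$$
Then $L_k(\theta)=\langle\theta,b\rangle+H(h)-\iota_k$. Choose $j\le k$ minimizing $\Delta_j$, so that $\Delta_j\le\iota_k/k$.

Given a starting leaf, define a joint distribution $q$ as follows. Draw $h$ from its belief and go once around the cycle. Draw the $l$-th leaf from its belief conditioned on $h$ and on the preceding $\min\{l,j\}-1$ leaves. By induction, each leaf and its conditioning variables have the joint law prescribed by $b$. In particular, $\mathbb E_q\theta=\langle\theta,b\rangle$.

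Write $x_{\mathrm{pre}(i)}$ for the leaves used in drawing $x_i$. Then
$$
H_q(x\mid h)=\sum_iH(x_i\mid h,x_{\mathrm{pre}(i)}),\qquad H_q(x)\le\sum_iH(x_i\mid x_{\mathrm{pre}(i)}).
$$
Thus $\mathrm I_q(h;x)\le\sum_i\mathrm I(h;x_i\mid x_{\mathrm{pre}(i)})$. Averaged over the starting leaf, the right side equals
$$
\sum_{l<j}\Delta_l+(m-j+1)\Delta_j\le\iota_k+(m-k)\Delta_j\le\frac mk\iota_k .
$$
Fix a start with $\mathrm I_q(h;x)\le(m/k)\iota_k$. Since conditional entropy is nonnegative,
$$
H_q(h\mid x)\ge\frac kmH_q(h\mid x)\ge\frac kmH(h)-\iota_k .
$$
By (1), $\Phi(\theta)\ge L_k(\theta)-(1-k/m)H(h)$. Finally, $H(h)\le\log d$. ∎

## D Proof of Theorem 4.3

**Part (1).** Root the tree, set $B'=B$, and visit the sum nodes from the leaves upward. The *load* of a sum node $v$ is the number of nodes of $B'$ below $v$ whose path to $v$ meets no other node of $B'$. If the load exceeds $k$, add $v$ to $B'$.

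Let $A_0=B'\setminus B$ at the end. Each node of $B'$ is counted in the load of at most one node of $A_0$. Hence $(k+1)|A_0|\le|B|+|A_0|$, that is, $|A_0|\le|B|/k$. Every component $P$ of the forest on $A\setminus A_0$ has at most $k$ neighbors below it and one above it. Call this set of neighbors $N(P)$, and note that $N(P)\subseteq B'$.

For each node $v$, form a cluster $\mathsf c_v$ from $v$, its parent if it has one, and $N(P)$ if $v$ lies in a component $P$. Join $\mathsf c_v$ to the cluster of the parent. The clusters containing any given variable form a connected set, so this is a junction tree, with clusters of at most $k+3$ variables. Put the whole weight of each sum variable $v$ in $\mathsf c_v$. Eliminate $A\setminus A_0$ first, children before parents, then $A_0$, and then $B$.

Let $b$ be optimal in (5). Consistent beliefs on a junction tree are the marginals of a distribution $q$ that factorizes over the clusters. For $v\in P$, the set $\mathsf c_v\setminus\{v\}$ separates $v$ and its descendants in $P$ from all other variables. Those descendants are eliminated before $v$. So the entropy term of $v$ in (5) equals $H_q(x_v\mid\text{all later variables})$.

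These terms add up to $H_q(x_{A\setminus A_0}\mid x_{B'})\le H_q(x_A\mid x_B)$. Each node of $A_0$ contributes at most $\log d$. By (1), the bound is at most $\Phi(\theta)+|A_0|\log d$.

**Part (2).** Let the path have $N$ nodes, so that $|B|=2kN$. Put zero factors on the path and the same factors $\theta$ on each of the $N$ stars. The marginal MAP value is then $N$ times that of one star. Restricting the bound to these models and dividing by $N$ gives a convex bound of the same size for one star.

Apply Theorem 4.1 with $D=d$, $m=2k$ and $s$ arbitrarily close to $k$ from above. The worst-case error on the tree is at least $N(\frac12-o(1))\log d$. ∎

## E Proof of Proposition 5.2

Let $n$ be the dimension of the span of $\mathcal F$, and take $\varphi:\Omega\to[0,1]^n$ as in (7). For $W\subseteq\Omega$, define
$$
\operatorname{vol}(W)=\frac1{n!}\max\big\{|\det(z_1,\dots,z_n)|:\ z_i\in\varphi(W)\cup\{\zeta e_1,\dots,\zeta e_n\}\big\},
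$$
where the $e_i$ are the unit vectors. This quantity is monotone in $W$ and lies in $[D^{-2mn},1]$. With $\eta=\gamma/(2mn)$, we get $1\le\operatorname{vol}(W)^{-\eta}\le D^\gamma$.

We remove pieces one at a time, as long as the remaining set $\Omega'$ has $\nu(\Omega')\ge D^{-\kappa+4\gamma}$. Among patterns $\alpha=(J,y,R)$ with $|J|\le k$ and sets $W\subseteq\Omega'\cap\Omega_\alpha$, choose a pair maximizing the score
$$
\nu(W)\;p^{-|J||R|}\;d^{\,c(|J|+|R|)}\;\operatorname{vol}(W)^{-\eta}.
$$
We check that $W$ has the required properties.

**Measure.** Put $j=|J|$ and define $\psi\ge0$ by $p^{|R|}=D^{-\psi}$. Then $d^{c|R|}=D^{cm\psi}$ and $d^{cj}\le D^{cm}$. Comparing with the empty pattern and the set $\Omega'$ gives
$$
D^{-\kappa+4\gamma}\le\nu(W)\,D^{\,j\psi+cm(1+\psi)+\gamma}.\tag{12}
$$
Since $\nu(W)\le\nu(\Omega_\alpha)=D^{-j-\kappa\psi}$, it follows that
$$
3\gamma\le(\kappa-j-cm)(1-\psi)+2cm .
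$$
We have $cm\le\gamma$ and $\kappa-j-cm\ge0$, so $\psi<1$. Now (12) yields
$$
\nu(W)\ge D^{-\kappa+\gamma-j\psi}\ge D^{-2m}.\tag{13}
$$

**Spread.** Let $\alpha'$ be as in (4), and put $j'=|J'|$. If $j+j'\le k$, the union of the two patterns and the set $W\cap\Omega_{\alpha'}$ form a competing pair. Its volume is no larger than that of $W$, so maximality gives
$$
\nu(\Omega_{\alpha'}\mid W)\le d^{-c}p^{(j+j')(|R|+|R'|)-j|R|}=d^{-c}p^{\,j'|R|+(j+j')|R'|}.
$$
If $j+j'>k$, then $j+j'>\kappa$. In this case (13) and $\psi<1$ give
$$
\nu(\Omega_{\alpha'}\mid W)\le\frac{D^{-j-j'-\kappa\psi}\,p^{\kappa|R'|}}{D^{-\kappa+\gamma-j\psi}}=D^{(\kappa-j-j')(1-\psi)-\gamma}\,p^{\,j'|R|+\kappa|R'|}\le d^{-c}p^{\,j'|R|+k|R'|}.
$$
Both cases agree with (4).

**Property (2).** Fix $g\in\mathcal F$. Put $u=2\,\mathbb E_\nu[g\mid W]\ge\zeta$ and $W'=\{\omega\in W:g(\omega)\le u\}$. By Markov's inequality, $\nu(W')\ge\nu(W)/2$. Maximality then gives $\operatorname{vol}(W)\le2^{1/\eta}\operatorname{vol}(W')$.

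Let $z_1,\dots,z_n$ attain $\operatorname{vol}(W')$. They form a basis, and $|\langle v_g,z_i\rangle|\le u$ for each $i$. For $\omega\in W$, Cramer's rule bounds the coordinates of $\varphi(\omega)$ in this basis by $\operatorname{vol}(W)/\operatorname{vol}(W')$ in absolute value. Hence $g(\omega)\le n2^{1/\eta}u$. ∎

## F Concentration Under Thinning

For a family of variables $\xi_h$, write $\xi^R=\prod_{h\in R}\xi_h$. For a multilinear polynomial $F=\sum_RF_R\xi^R$, write $\partial_RF=\sum_{R'\supseteq R}F_{R'}\xi^{R'\setminus R}$. Throughout this section, $q\ge2$ is an even integer and $A_q=q2^q$.

We use Bonami's inequality [19, Chapter 9]: if the $\xi_h$ are independent uniform signs, then $\|F\|_q^2\le\sum_R(q-1)^{|R|}F_R^2$. The next proposition is a form of the inequality in [12].

**Proposition F.1.** *Let $\xi_h$ be at most $d$ independent variables with mean zero, $|\xi_h|\le\beta$ and $\mathbb E\xi_h^2\le v$. Then*
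$$
\|F\|_q\le2\max_R\,(2\beta d^{1/q})^{|R|}\Big(\sum_{R'\supseteq R}F_{R'}^2\,(A_qv)^{|R'\setminus R|}\Big)^{1/2}.
$$

*Proof.* Let $\chi_h$ be independent and uniform on $\pm\sqrt{2^qv}$. For $2\le j\le q$ and reals $u,w$, we have $|\mathbb E\xi_h^j|\le\beta^{j-2}\mathbb E\xi_h^2$ and $|u|^{q-j}|\beta w|^{j-2}\le u^{q-2}+(\beta w)^{q-2}$. The binomial theorem gives
$$
\mathbb E(u+w\xi_h)^q\le u^q+2^qv\,w^2u^{q-2}+(2\beta w)^q\le\mathbb E(u+w\chi_h)^q+(2\beta w)^q .
$$
Apply this to each variable in turn, conditioning on the others. The result is
$$
\mathbb EF(\xi)^q\le\sum_R(2\beta)^{q|R|}\,\mathbb E\big(\partial_RF(\chi)\big)^q .
$$
By Bonami's inequality, the term for $R$ is at most $d^{-|R|}$ times the $q$-th power of the stated maximum. Finally, $\sum_Rd^{-|R|}\le e\le2^q$. ∎

**Proposition F.2.** *Fix $c_0,C>0$. On a ground set of size at most $d$, let $Z$ be a $\sigma$-random subset, $0<\sigma\le1$, and let $T$ be a $\rho$-random subset of $Z$, $0<\rho\le d^{-c_0}$. Suppose that $0\le f\le d^C$, $\mathbb Ef(T)\le1$, and*
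$$
\mathbb E\big[f(T)\mathbf 1[T\supseteq R]\big]\le d^{-c_0}\sigma^{|R|}\quad\text{for all }R\ne\emptyset .
$$
*Then w.o.p. $\big|\mathbb E[f(T)\mid Z]-\mathbb Ef(T)\big|\le d^{-c_0/4}$.*

*Proof.* Write $\pi=\rho\sigma$ and $v=\pi(1-\pi)$, and let $t_h,z_h$ be the indicators of $T,Z$. Expand $f=\sum_Rf_R(t-\pi)^R$. Then $\mathbb E[f\mid Z]=\sum_Rf_R(\rho z-\pi)^R$. The variables $\rho z_h-\pi$ have mean zero, magnitude at most $\rho$, and variance at most $\rho v$.

Fix a large $q$, and let $d$ be large in terms of $q$. Put $\lambda=A_q\rho$ and $\vartheta=2\lambda d^{1/q}$, and note that $A_q\lambda\le1$. Define
$$
N_R^2=\sum_{R'\supseteq R,\ R'\ne\emptyset}f_{R'}^2(\lambda v)^{|R'\setminus R|},\qquad Y=\max_{R\ne\emptyset}\vartheta^{|R|}N_R .
$$
Proposition F.1 gives
$$
\big\|\mathbb E[f\mid Z]-\mathbb Ef\big\|_q\le2\max\{N_\emptyset,Y\}.\tag{14}
$$

To bound the right side, set $\Psi_R=\sum_{R'\supseteq R,\,R'\ne\emptyset}f_{R'}(\lambda(t-\pi))^{R'\setminus R}$ and $q'=q/(q-1)$. Orthogonality and Hölder's inequality give
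$$
N_R^2=\mathbb E[\partial_Rf\cdot\Psi_R]\le\|\partial_Rf\|_{q'}\|\Psi_R\|_q .
$$
Apply Proposition F.1 to $\Psi_R$, whose variables have magnitude at most $\lambda$ and variance $\lambda^2v$. For $R\ne\emptyset$, it gives $\vartheta^{|R|}\|\Psi_R\|_q\le2Y$. Since $\Psi_\emptyset$ has no constant term, it also gives $\|\Psi_\emptyset\|_q\le2\max\{\sqrt{A_q\lambda}\,N_\emptyset,Y\}$. Therefore
$$
Y\le2\max_{R\ne\emptyset}\vartheta^{|R|}\|\partial_Rf\|_{q'},\qquad N_\emptyset^2\le2\|f\|_{q'}\max\big\{\sqrt{A_q\lambda}\,N_\emptyset,\,Y\big\}.\tag{15}
$$

Let $R\neq\emptyset$. The derivative $\partial_Rf$ is a signed sum of the $2^{|R|}$ restrictions $f(K\cup(T\setminus R))$, $K\subseteq R$. As $\pi\le1/2$, each restriction has mean at most
$$
2^{|R|}\pi^{-|K|}\,\mathbb E\big[f\mathbf 1[T\supseteq K]\big]\le2^{|R|}\rho^{-|R|}d^{-c_0}.
$$
For $K=\emptyset$, the last step uses $\mathbb Ef\le1$ and $\rho\le d^{-c_0}$. So $g=(\rho/4)^{|R|}\partial_Rf$ has $\|g\|_1\le d^{-c_0}$ and $\|g\|_\infty\le d^{C-c_0|R|}$. Using $\|g\|_{q'}\le\|g\|_1^{1-1/q}\|g\|_\infty^{1/q}$, we obtain
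$$
\vartheta^{|R|}\|\partial_Rf\|_{q'}\le(8A_qd^{1/q})^{|R|}\min\big\{d^{-c_0+(C+c_0)/q},\ d^{C-c_0|R|}\big\}.
$$
If $|R|\ge2(C+c_0)/c_0$, the second entry bounds this by $d^{-c_0}$, because $8A_qd^{1/q}\le d^{c_0/2}$. For smaller $R$, the first entry bounds it by $d^{-c_0+O(1/q)}$, where the implied constant depends only on $C$ and $c_0$.

The same interpolation gives $\|f\|_{q'}\le d^{C/q}$. Now (15) yields $Y\le d^{-c_0+O(1/q)}$ and $N_\emptyset\le d^{-c_0/2+O(1/q)}$. Thus (14) is at most $d^{-c_0/3}$. By Markov's inequality, the failure probability is at most $d^{-c_0q/12}$, and $q$ may be taken arbitrarily large. ∎

## G Proof of Proposition 5.3

Let $K=I\cap J$. For $J'\subseteq I\setminus J$, $y'\in[D]^{J'}$ and $T'\subseteq[d]\setminus R$, put
$$
b_{y'}(T')=\pi^{|R|}D^{-m}\sum_{x:\,x_{J'}=y'}b(x,R\cup T').
$$
If $T'$ is $\pi$-random and $R'\subseteq[d]\setminus R$, then
$$
\mathbb E\big[b_{y'}(T')\mathbf 1[T'\supseteq R']\big]=\mathbb E_\nu\big[b\,\mathbf 1_{\Omega_{(J',y',R')}}\big].\tag{16}
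$$
Let $Z(y')$ be the intersection of $[d]\setminus R$ with the sets $G_{i,y_i}$ for $i\in K$ and $G_{i,y'_i}$ for $i\in J'$. It is a $\sigma$-random subset of $[d]\setminus R$, with $\sigma=p^{|K|+|J'|}$. Define
$$
X(y')=\prod_{i\in J'}\big(p^{-|R|}\mathbf 1[R\subseteq G_{i,y_i'}]\big)\cdot\mathbb E\big[b_{y'}(T')\mid Z(y')\big],
$$
where $T'$ is a $(\pi/\sigma)$-random subset of $Z(y')$. For $J'\subseteq Q\subseteq I\setminus J$, let $X_Q(y')$ be the sum of $X$ over all extensions of $y'$ to $[D]^Q$. All these quantities are at most $d^{O(1)}$ for every $G$, because $\pi\le p^{|J'|}$.

Since $b$ vanishes unless $x_J=y$ and $T\supseteq R$, the definition of $\mu^G_I$ gives
$$
\mathbb E_{\mu_I^G}\,b=\Lambda_\alpha^G(I)\,X_{I\setminus J}(\emptyset).
$$
It therefore suffices to prove the following. With $e=|Q\setminus J'|$, w.o.p.
$$
X_Q(y')\le2d^{-c/4}(\log d)^{3e}\ \ \text{if }J'\ne\emptyset,\qquad X_Q(\emptyset)=1+o(1).\tag{17}
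$$
We use induction on $e\le k$.

**The case $e=0$.** We apply Proposition F.2 with $c_0=c/4$. The thinning rate satisfies $\pi/\sigma\le p^{\kappa-k}\le d^{-c}$. Also $|K|+|J'|\le\min\{k,|J|+|J'|\}$. So (4), with $c/2$ in place of $c$, bounds (16) by $d^{-c/2}p^{|J'||R|}\sigma^{|R'|}$ whenever $|J'|+|R'|\ge1$.

For $J'=\emptyset$, take $f=b_\emptyset$, which has mean 1. This gives $X(\emptyset)=1+o(1)$ w.o.p. For $J'\ne\emptyset$, take $f=d^{c/4}p^{-|J'||R|}b_{y'}$, which has mean at most 1. This gives $X(y')\le2d^{-c/4}$ w.o.p.

**The inductive step.** Choose $i\in Q\setminus J'$. Write $X_Q(y')=\sum_{z\in[D]}V_z$, where $V_z$ is $X_Q$ evaluated at $y'$ extended by $x_i=z$. Condition on the sets belonging to all leaves other than $i$. The $V_z$ are then independent, since $V_z$ depends only on $G_{i,z}$.

Their conditional means add up to $X_{Q\setminus i}(y')$, for three reasons. The factor $p^{-|R|}\mathbf 1[R\subseteq G_{i,z}]$ has mean 1 and is independent of $G_{i,z}\setminus R$. Intersecting a set with a $p$-random set and then thinning at rate $\rho/p$ is the same as thinning at rate $\rho$. Summing the functions $b_{(\cdot)}$ over the value of $x_i$ removes that coordinate.

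Put $\delta=2d^{-c/4}(\log d)^{3(e-1)}$. By induction, w.o.p. every $V_z\le\delta$. As the $V_z$ are polynomially bounded, $\mathbb E\sum_z(V_z-\delta)_+=d^{-\omega(1)}$. By Markov's inequality, w.o.p. truncating the $V_z$ at $\delta$ lowers the conditional mean of their sum by at most $\delta$.

The truncated sum has conditional variance at most $\delta X_{Q\setminus i}(y')$. Bernstein's inequality, with failure probability $e^{-\Omega(\log^2d)}$, now shows that w.o.p.
$$
\big|X_Q(y')-X_{Q\setminus i}(y')\big|\le\sqrt{\delta X_{Q\setminus i}(y')}\,\log d+2\delta\log^2d .
$$
If $J'\ne\emptyset$, then $X_{Q\setminus i}(y')\le\delta$ by induction, and so $X_Q(y')\le\delta\log^3d$. If $J'=\emptyset$, then $X_{Q\setminus i}(\emptyset)=1+o(1)$ by induction, and the right side is $o(1)$. This proves (17). ∎
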